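# PAC Learnability under Nonlinear Performative Posterior Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier can change the labels it is meant to predict, although its training data were collected before deployment. Kirev, Baltadzhiev and Konstantinov (2025) proved that every class of finite VC dimension stays PAC-learnable when this change is linear in the initial label probability. We remove the linearity assumption and determine which classes are learnable, and how fast. The drift matters only through one function $\phi$ on $[0,1]$, its margin. If $\phi$ is continuous and takes both signs, learnability is characterized by the VC dimension $d$ when $\phi$ is affine, and by the Hamming diameter $D$ of the class otherwise. For every Lipschitz margin we construct a learner with expected excess risk $O\big(\sqrt{d/n}+\Psi(D/(n\ln(eD/d)))\big)$. The function $\Psi$ is given explicitly by the polynomial approximation errors of $\phi$, and it vanishes for linear drifts. When $\phi$ has a simple zero, we prove a lower bound for every individual class, which differs only in having $\ln(eD)$ in place of $\ln(eD/d)$. Both bounds are attained for every pair $(d,D)$.

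## 1 Introduction

Predictions about people often influence what those people go on to do. A prognosis may affect a patient's recovery, and a congestion forecast may empty a road. Performative prediction (Perdomo et al., 2020) accounts for this by evaluating each model on the distribution that it induces.

Kirev et al. (2025) introduced a PAC version of the problem, in which the learner knows the performative effect but sees only pre-deployment data. Their main theorem gives excess risk $O(\sqrt{d/n})$ for classes of VC dimension $d$, provided that the new label probability is a linear function of the old one. Many natural effects are not linear. One example is a shift of the log-odds, as in the model of Maity et al. (2024), whose performative analogue Kirev et al. propose for future work.

**Contributions** We extend their theorem to nonlinear posterior drifts and prove converses.

First, we reduce a drift to its *margin* $\phi$ and give a generalization bound for every continuous margin (Theorem 4.1). For linear drifts it improves each term of the excess risk bound of Kirev et al. In general it has an approximation term, which is optimal, including its constant (Proposition 4.1).

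Next, we characterize the learnable classes for every continuous margin that takes both signs (Theorem 4.2). Unless the margin is affine, a class is learnable exactly when its Hamming diameter is finite. For instance, thresholds on the real line are not learnable under any nonzero log-odds shift.

Finally, our main results give minimax rates (Theorems 5.1 and 5.2). For every Lipschitz margin with a simple zero, every class with $d\le D^{0.99}$, and every $n\ge d$, the minimax excess risk is of order

$$\sqrt{\frac dn}+\sup_{k\ge1}\ \min\Big\{1,\frac{k^2D}{n\ln(eD)}\Big\}\,E_k ,$$

where $E_k$ is the error of the best approximation of $\phi$ by a polynomial of degree $k$. For the remaining classes we give the best upper and lower bounds that can be stated in terms of $d$ and $D$.

## 2 Related Work

**Performative Prediction** The closest work is Kirev et al. (2025), whose definition of learnability we adopt. Besides linear drifts, they treat shifts with a known, bounded density ratio. That result does not cover nonlinear drifts, where the ratio depends on the unknown label probability. Rodemann et al. (2026) prove generalization bounds for unknown Wasserstein-Lipschitz shifts and smooth, strongly convex losses. They do not characterize learnability for classification. Kim and Perdomo (2023) allow arbitrary effects on the outcome, but learn from outcomes observed under randomized decisions.

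**Distribution-Free Learning** Barber (2020) and Lee and Barber (2021) show that inference about a conditional label probability is limited unless feature values repeat. Our impossibility results in Section 4 rest on the same phenomenon. The fact that $k$ labels per instance reveal $k$ moments of the label probability is used by Tian et al. (2017) and Ahdritz et al. (2025). The diameter of a class also appears in agnostic learning with deterministic labels (Ben-David and Urner, 2014; Ben-David et al., 2026). There it affects the rate, whereas here it decides learnability.

**Functional Estimation** Comparing two fixed classifiers on a finite domain amounts to determining the sign of an additive functional of two discrete measures. The use of approximation theory and of dual pairs of priors for such functionals, and the resulting logarithmic gain, come from Lepski et al. (1999), Valiant and Valiant (2011), Wu and Yang (2016) and Jiao et al. (2018). Our estimator uses a deconvolution kernel (Stefanski and Carroll, 1990) and is close in spirit to the Bessel smoothing of Hao and Li (2020).

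Learning raises two further difficulties. The estimates must be accurate uniformly over a class, on a possibly infinite domain. The lower bound must also prevent the learner from avoiding a hard comparison by choosing some third hypothesis.

## 3 Framework

### 3.1 Basic Setup

Let $\mathcal X$ be an infinite subset of a Euclidean space, and let $\mathcal H$ be a class of at least two measurable maps $\mathcal X\to\{-1,1\}$. We make the usual assumption that suprema over $\mathcal H$ are measurable. The initial distribution $\mathcal D$ has feature marginal $\mu$ and label probability $\eta(x)=\mathbb P[Y=1\mid X=x]$.

**Performative Risk** Deploying $h$ produces a distribution $\tilde{\mathbb P}_h$, and the risk of $h$ is $\mathrm{PR}(h)=\tilde{\mathbb P}_h[h(X)\ne Y]$.

**PAC Learnability** A learner, possibly randomized, maps a sample $S\sim\mathcal D^n$ to some $h_S\in\mathcal H$. It knows the performative effect but not $\mathcal D$. The class is *learnable* if, for all $\epsilon,\delta>0$, some sample size guarantees excess risk at most $\epsilon$ with probability at least $1-\delta$, for every $\mathcal D$. Excess risks lie in $[0,1]$, so this is equivalent to $\mathcal M_n(\mathcal H)\to0$, where

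$$\mathcal M_n(\mathcal H)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathbb E\Big[\mathrm{PR}(h_S)-\inf_{h\in\mathcal H}\mathrm{PR}(h)\Big].$$

**Complexity Measures** We write $d$ for the VC dimension of $\mathcal H$ and

$$D=\sup_{h,h'\in\mathcal H}|\{x:h(x)\ne h'(x)\}|$$

for its diameter. Thus $1\le d\le D\le\infty$. The conditional Rademacher average is $\mathfrak R_n(\mathcal H)=\mathbb E_\sigma\sup_h\frac1n\sum_i\sigma_ih(X_i)$.

Throughout, $c,C$ denote positive absolute constants and $c_\phi,C_\phi$ denote positive constants depending only on $\phi$. Their values may change from line to line.

### 3.2 General Posterior Performative Drift

A *drift* is a pair of measurable functions $g_1,g_{-1}:[0,1]\to[0,1]$. Deploying $h$ leaves $\mu$ unchanged and sets

$$\tilde{\mathbb P}_h[Y=1\mid X=x]=g_{h(x)}(\eta(x)).$$

The *margin* of the drift is $\phi=g_1+g_{-1}-1$, which takes values in $[-1,1]$. Without performativity, $\phi(p)=2p-1$. For continuous $\phi$ we define

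$$E_k=\min_{\deg P\le k}\|\phi-P\|_\infty,\qquad \Psi(t)=\sup_{k\ge1}\ \min\{1,k^2t\}\,E_k\quad(0<t\le\infty),$$

where the norm is taken on $[0,1]$. The function $\Psi$ is nondecreasing, and it vanishes exactly when $\phi$ is affine. It satisfies

$$\Psi(at)\le a\Psi(t)\ \ (a\ge1),\qquad \Psi(t)=E_1\ \ (t\ge1).\tag{1}$$

If $\phi$ is $L$-Lipschitz, Jackson's theorem gives $E_k\le CL/k$ (Timan, 1963). Hence

$$\Psi(t)\le CL\sqrt t.\tag{2}$$

**Linear Drift** Kirev et al. take $g_1(p)=a_1p+a_2$ and $g_{-1}(p)=a_3p+a_4$, so that $\Psi=0$. Some nonlinear drifts also have an affine margin, for example $g_{\pm1}(p)=p\pm p(1-p)$.

**Log-Odds Shift** Suppose that the prediction $y$ adds $a_y$ to the log-odds, where $(a_1,a_{-1})\ne(0,0)$. Then $g_y(p)=e^{a_y}p/(1+(e^{a_y}-1)p)$. The margin increases from $-1$ to $1$ with positive derivative. It is not affine, since it is a rational function with a pole. It is smooth on $[0,1]$, so Jackson's theorem gives $E_k\le C_\phi/k^2$. Hence $\Psi(t)\asymp\min\{1,t\}$.

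**Saturating Effect** Let $g_1(p)=\min\{1,p+a\}$ and $g_{-1}(p)=p$, with $0<a<1$. The margin is piecewise linear with one interior kink. Bernstein's theorem on the approximation of the absolute value gives $E_k\asymp1/k$ (Timan, 1963). Hence $\Psi(t)\asymp\min\{1,\sqrt t\}$.

## 4 PAC Learnability under General Posterior Drift

We begin with guarantees for arbitrary classes and then characterize learnability. All remaining proofs are in the supplementary material.

### 4.1 Performative Empirical Risk

At a point $x$, predicting $1$ has error probability $1-g_1(\eta(x))$, and predicting $-1$ has error probability $g_{-1}(\eta(x))$. Subtracting gives the following identity.

**Lemma 4.1.** *For all classifiers $h,h'$,*

$$\mathrm{PR}(h)-\mathrm{PR}(h')=\tfrac12\,\mathbb E\big[(h'(X)-h(X))\,\phi(\eta(X))\big].$$

In Theorem 4.1 and Proposition 4.1 we allow each $X_i$ to come with $k\ge1$ conditionally independent labels, of which $Y_i^+$ are positive. Everywhere else $k=1$.

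Write a polynomial of degree at most $k$ as $P(p)=\sum_{j=0}^kb_j\binom kjp^j(1-p)^{k-j}$, and put $b=\max_j|b_j|$. Then $\mathbb E[b_{Y_i^+}\mid X_i]=P(\eta(X_i))$. We use the empirical risk

$$\mathrm{PR}^P_n(h)=-\frac1{2n}\sum_{i=1}^nh(X_i)\,b_{Y_i^+}.$$

For a linear drift, with $k=1$ and $P=\phi$, this is the empirical risk of Kirev et al. up to a term that does not depend on $h$.

### 4.2 Generalization Bounds

**Theorem 4.1.** *Let $\phi$ be continuous and let $h_S$ minimize $\mathrm{PR}_n^P$ over $\mathcal H$. With probability at least $1-\delta$,*

$$\mathrm{PR}(h_S)-\inf_{h\in\mathcal H}\mathrm{PR}(h)\le\|\phi-P\|_\infty+b\,\mathfrak R_n(\mathcal H)+4b\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*The expected excess risk is at most $\|\phi-P\|_\infty+b\,\mathbb E\mathfrak R_n(\mathcal H)$.*

For a linear drift, take $k=1$ and $P=\phi$. In the notation of Kirev et al. we then have $b=2(|\alpha_1|+|\alpha_3|)$, and their Corollary 4.1 gives

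$$2b\,\mathfrak R_n(\mathcal H)+\big((2+2\sqrt2)b+4|\alpha_2|\big)\sqrt{\frac{\ln(4/\delta)}{2n}}.$$

Both of our terms are smaller. For a general drift, the best choice of $P$ leaves the term $E_k$. No learner can reduce this term.

**Proposition 4.1.** *Let $\phi$ be continuous and let $\mathcal H=\{h_0,-h_0\}$, where $h_0$ takes each value infinitely often. Fix $n,k\ge1$, $\epsilon>0$ and a learner that sees $n$ instances with $k$ labels each. For some $\mathcal D$, its excess risk is at least $E_k-\epsilon$ with probability at least $1/2-\epsilon$.*

Taking $k=1$, a continuous margin keeps every VC class learnable if and only if it is affine.

### 4.3 A Characterization of Learnability

**Theorem 4.2.** *Let $\phi$ be continuous and take both positive and negative values.*

1. *If $\phi$ is affine, then $\mathcal H$ is learnable if and only if $d<\infty$.*
2. *If $\phi$ is not affine, then $\mathcal H$ is learnable if and only if $D<\infty$.*

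The sign condition is used only for necessity, and it cannot be dropped. If $\phi\ge0$, then any class containing the constant classifier $1$ is learnable without data.

## 5 Minimax Rates under Lipschitz Drift

When $D$ is finite, repeated feature values carry information about the nonlinear part of $\phi$. The next two theorems quantify this information. If $D=\infty$, the argument of $\Psi$ is read as $\infty$.

**Theorem 5.1.** *Let $\phi$ be $L$-Lipschitz, with $L\ge1$. For every class with $d<\infty$ and every $n$,*

$$\mathcal M_n(\mathcal H)\le C\left[L\sqrt{\frac dn}+\Psi\Big(\frac{D}{n\ln(eD/d)}\Big)\right].$$

For the converse we assume that $\phi$ has a simple zero. This holds in ordinary classification, for log-odds shifts and for the saturating effect.

**Assumption 5.1.** The margin is Lipschitz, and there is $p_0\in(0,1)$ at which $\phi$ is differentiable, with $\phi(p_0)=0$ and $\phi'(p_0)\ne0$.

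**Theorem 5.2.** *Under Assumption 5.1, for every class with $d<\infty$ and every $n\ge d$,*

$$\mathcal M_n(\mathcal H)\ge c_\phi\left[\sqrt{\frac dn}+\Psi\Big(\frac{D}{n\ln(eD)}\Big)\right].$$

Together with (1), the two theorems give the following.

**Corollary 5.1.** *Under Assumption 5.1, if $d\le D^{0.99}$ and $n\ge d$, then*

$$\mathcal M_n(\mathcal H)\asymp\sqrt{\frac dn}+\Psi\Big(\frac D{n\ln(eD)}\Big),$$

*with constants depending only on $\phi$.*

When $d$ is closer to $D$, the two logarithms can differ. This reflects a real difference between classes.

**Proposition 5.1.** *Under Assumption 5.1, for all integers $1\le d\le D$ there are two classes with VC dimension $d$ and diameter $D$ such that, for all $n\ge d$, the first attains the bound of Theorem 5.1 and the second attains the bound of Theorem 5.2, up to constants depending only on $\phi$.*

**Example Instantiations** Suppose that $d\le D^{0.99}<\infty$ and $\epsilon\le c_\phi$. The number of samples that is necessary and sufficient for expected excess risk $\epsilon$ has the following order.

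| Drift | Sample complexity |
|---|---|
| Affine margin taking both signs | $d/\epsilon^2$ |
| Log-odds shift | $d/\epsilon^2+D/(\epsilon\ln(eD))$ |
| Saturating effect | $d/\epsilon^2+D/(\epsilon^2\ln(eD))$ |

## 6 Conclusion

We extended the learnability theorem of Kirev et al. from linear to general posterior drifts. Their $\sqrt{d/n}$ rate holds for all VC classes exactly when the margin is affine. Otherwise there is a second cost, governed by the diameter of the class and by polynomial approximation of the margin.

Three questions remain open. We do not know which further property of a class determines its rate between the two extremes of Proposition 5.1. We do not treat shifts of the feature distribution. We also do not characterize the learnable classes for margins of constant sign. For $\phi\equiv1$ this is the problem of estimating the maximum, a version of which Ben-David et al. (2019) showed to be independent of ZFC.

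# Supplementary Material

- Appendix A states the standard tools that we use.
- Appendix B proves three lemmas about a single feature value.
- Appendix C proves the results of Section 4.
- Appendix D proves the results of Section 5.

## A Standard Tools

Below, $V\subset\mathcal X$ is finite and the $\sigma_x$ are independent uniform signs.

**(F1)** For $v\in\mathbb R^V$,

$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{x\in V}\sigma_xv_xh(x)\Big|\le C\sqrt d\,\|v\|_2 .$$

This is Dudley's inequality combined with the VC covering bound for the probability weights $v_x^2/\|v\|_2^2$ (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6). By symmetrization, independent centered variables $\zeta_x$ satisfy

$$\mathbb E\sup_h\Big|\sum_x\zeta_xh(x)\Big|\le C\Big(d\sum_x\operatorname{Var}\zeta_x\Big)^{1/2}.$$

**(F2)** The class $\mathcal H$ has at most $(e+e|V|/d)^d$ restrictions to $V$. Every finite $\mathcal U\subset\mathbb R^V$ satisfies

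$$\mathbb E\max_{u\in\mathcal U}|\langle\sigma,u\rangle|\le\max_{u\in\mathcal U}\|u\|_2\sqrt{2\ln(2|\mathcal U|)}.$$

These are the lemmas of Sauer and Massart (Shalev-Shwartz and Ben-David, 2014).

**(F3)** For a Schwartz function $f$ on $\mathbb R^2$, write $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$. Since $(1+|y|)^{-2}\in L^2(\mathbb R^2)$, Cauchy–Schwarz and Plancherel give

$$\int(1+|y|)|f(y)|\,dy\le C\sum_{|\alpha|\le3}\|\partial^\alpha\hat f\|_2 .$$

## B Results for a Single Feature Value

In this appendix $\phi$ is $L$-Lipschitz, with $L\ge1$. For $z\in\mathbb R^2$, let $\mathbb P_z$ be the law of a pair $N=(N_1,N_2)$ of independent Poisson variables with means $z_1^2$ and $z_2^2$. These will count the positive and negative labels at one feature value. The quantity to be estimated is

$$F(z)=|z|^2\phi(z_1^2/|z|^2),\qquad F(0)=0.$$

We have $|F(z)|\le|z|^2$. The map $(u,v)\mapsto(u+v)\phi(u/(u+v))$ is $(1+L)$-Lipschitz in each variable on the nonnegative quadrant. Therefore

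$$|F(z)-F(z')|\le2L\sum_{j=1}^2|z_j^2-z_j'^2|\le2L\,|z-z'|\,|z+z'|.\tag{3}$$

Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. For $\beta\ge1$, define $K_\beta$ by $\hat K_\beta(\xi)=\chi(\xi/\beta)$. This is a real, radial Schwartz function. Its integral is $1$, all its other moments vanish, and

$$\int|y|^j|K_\beta(y)|\,dy\le C\beta^{-j}\qquad(0\le j\le4).$$

Put $B=F-F*K_1$. Homogeneity of $F$ and (3) give, respectively,

$$(F-F*K_\beta)(z)=\beta^{-2}B(\beta z),\qquad |B(z)|\le CL(1+|z|).\tag{4}$$

### B.1 The Smoothing Error

**Lemma B.1.** *Let $0<t\le1$.*

1. *For all $z$, we have $|B(z)|\le C\Psi(t)(|z|^2+1/t)$.*
2. *The quantity $B^*(t)=\max_{|z|^2\le1/t}|B(z)|$ is at least $c_\phi\Psi(t)/t$.*

*Proof.* **Step 1: polynomials.** For a continuous function $\psi$ on $[0,1]$, define $F_\psi$ and $B_\psi$ as above with $\psi$ in place of $\phi$. Both are linear in $\psi$, and

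$$|B_\psi(z)|\le C\|\psi\|_\infty(1+|z|^2).\tag{5}$$

If $\psi$ is affine, then $F_\psi$ is a polynomial, so $B_\psi=0$. We claim that a polynomial $Q$ of degree at most $k$, where $k\ge1$, satisfies

$$|B_Q(z)|\le Ck^4\|Q\|_\infty/|z|^2\qquad(z\ne0).\tag{6}$$

In polar coordinates $F_Q=r^2Q(\cos^2\theta)$, and the angular factor is a trigonometric polynomial of degree at most $2k$. Bernstein's inequality states that $\|f'\|_\infty\le m\|f\|_\infty$ for trigonometric polynomials $f$ of degree at most $m$. Hence a Cartesian derivative maps $r^af(\theta)$ to $r^{a-1}\tilde f(\theta)$, where $\tilde f$ has degree at most $m+1$ and norm at most $(|a|+m)\|f\|_\infty$. The derivatives of $F_Q$ of order $j\le4$ are therefore bounded by $Ck^4\|Q\|_\infty|z|^{2-j}$.

Let $\mathcal T$ be the cubic Taylor polynomial of $y\mapsto F_Q(z-y)$ at $0$. For every $y$,

$$|F_Q(z-y)-\mathcal T(y)|\le Ck^4\|Q\|_\infty|y|^4/|z|^2 .$$

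For $|y|\le|z|/2$ this is Taylor's theorem. For $|y|>|z|/2$, the bound holds separately for $F_Q(z-y)$ and for each term of $\mathcal T$. Integrating against $K_1$ and using $\int\mathcal TK_1=F_Q(z)$ proves (6).

**Step 2: part 1.** Let $P_k$ be a best approximation of $\phi$ of degree at most $k$. By the definition of $\Psi$,

$$E_k\le\Psi(t)\big(1+1/(k^2t)\big).$$

If $|z|<1$, apply (5) to $\phi-P_1$. Otherwise choose $J\ge0$ with $2^J\le|z|<2^{J+1}$, and write

$$\phi=P_1+\sum_{0\le j<J}(P_{2^{j+1}}-P_{2^j})+(\phi-P_{2^J}).$$

Apply (6) to the terms of the sum and (5) to the last term. This gives

$$|B(z)|\le\frac C{|z|^2}\sum_{0\le j<J}16^jE_{2^j}+C|z|^2E_{2^J}\le C\Psi(t)\Big(\frac{16^J+4^J/t}{|z|^2}+|z|^2+\frac{|z|^2}{4^Jt}\Big).$$

The right side is at most $C\Psi(t)(|z|^2+1/t)$.

**Step 3: part 2.** We may assume that $\phi$ is not affine. By the Paley–Wiener theorem, $K_1$ extends to an entire function on $\mathbb C^2$ with $|K_1(x+iy)|\le C(1+|x|)^{-5}e^{2|y|}$. Thus $\bar F=F*K_1$ is entire and

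$$|\bar F(x+iy)|\le C(1+|x|^2)e^{2|y|}.$$

Let $1\le k\le\lceil t^{-1/2}\rceil$ and $r=k/3$, so that $r^2\le1/t$. Put $f(\theta)=r^{-2}\bar F(r\cos\theta,r\sin\theta)$. For real $\theta$,

$$|f(\theta)-\phi(\cos^2\theta)|\le9B^*(t)/k^2.$$

On the strip $|\operatorname{Im}\theta|\le1$, the real and imaginary parts of $(r\cos\theta,r\sin\theta)$ have norms at most $2r$ and $3r/2$. Hence $|f|\le Ce^{k}$ on this strip, and the $j$th Fourier coefficient of $f$ has modulus at most $Ce^{k-|j|}$. Truncating the Fourier series at degree $2k$ therefore changes $f$ by at most $Ce^{-k}$.

Since $f$ is real, even and $\pi$-periodic, the truncation is a real polynomial of degree at most $k$ in $\cos^2\theta$. So $E_k\le9B^*(t)/k^2+Ce^{-k}$. As $E_k$ is nonincreasing, larger values of $k$ do not increase the supremum defining $\Psi(t)$. We conclude that

$$\Psi(t)\le t\,(9B^*(t)+C).$$

Since $B^*(t)\ge B^*(1)$, it remains to show that $B^*(1)>0$. If $B^*(1)=0$, then $F=\bar F$ near the origin. A function that is smooth near the origin and homogeneous of degree two is a quadratic form. This form is diagonal, because $F$ is even in each coordinate. Then $\phi$ is affine, a contradiction. ∎

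### B.2 An Estimator

**Lemma B.2.** *For $0<t\le1$ and $\beta\ge2$ there are functions $T_0,T_1:\mathbb N_0^2\to\mathbb R$ such that, for all $z,N,N'$:*

1. $|\mathbb E_z[T_0+T_1]-F(z)|\le C\Psi(t)\big(|z|^2+1/(t\beta^2)\big)$;
2. $|T_0(N)-T_0(N')|\le CL\|N-N'\|_1$;
3. $|T_1(N)|\le Ce^{2\beta^2}\min\big\{\Psi(t)/t,\ L\sqrt{1+\|N\|_1}\big\}$.

*Proof.* **Step 1: construction.** Given $N$, draw independent $U_1,U_2\ge0$ with $U_j^2\sim\mathrm{Gamma}(N_j+1/2,1)$. If $N\sim\mathbb P_z$, then

$$\mathbb Ee^{-sU_j^2}=(1+s)^{-1/2}e^{-sz_j^2/(1+s)}.$$

This is the Laplace transform of the square of an $\mathcal N(z_j,1/2)$ variable. So $U=(U_1,U_2)$ is distributed as the vector of absolute values of an $\mathcal N(z,I/2)$ vector.

Define the radial kernel $J_\beta$ by $\hat J_\beta(\xi)=\chi(\xi/\beta)e^{|\xi|^2/4}$. Its convolution with the $\mathcal N(0,I/2)$ density is $K_\beta$. By (F3),

$$\int(1+|y|)|J_\beta(y)|\,dy\le Ce^{2\beta^2}\qquad(\beta\ge1).\tag{7}$$

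Let $R=t^{-1/2}$ and $W(z)=B(z)\mathbf 1\{|z|\le2R\}$. Define

$$T_0(N)=\mathbb E[(F*J_1)(U)\mid N],\qquad T_1(N)=\mathbb E[(W*J_\beta)(U)\mid N].$$

Both convolutions are even in each coordinate. Hence $\mathbb E_zT_0=(F*K_1)(z)$ and $\mathbb E_zT_1=(W*K_\beta)(z)$.

**Step 2: part 3.** Lemma B.1 gives $\|W\|_\infty\le C\Psi(t)/t$, and (4) gives $|W(z)|\le CL(1+|z|)$. Combine these bounds with (7) and with $\mathbb E[|U|^2\mid N]=1+\|N\|_1$.

**Step 3: part 2.** Increasing $N_1$ by one can be realized by replacing $U_1$ with $U_1'=(U_1^2+G)^{1/2}$, where $G$ is an independent standard exponential variable. Put $U'=(U_1',U_2)$. By (3),

$$|F(U'-y)-F(U-y)|\le2L\big(G+2|y|\sqrt G\big).$$

Integrating against $|J_1|$ and taking expectations shows that $T_0$ changes by at most $CL$. The same holds for $N_2$.

**Step 4: part 1.** We must bound $|B(z)-(W*K_\beta)(z)|$. If $|z|\ge R$, both terms are at most $C\Psi(t)|z|^2$ in absolute value.

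Let $|z|<R$. Since $\beta\ge2$, we have $K_1*K_\beta=K_1$, and so

$$B-W*K_\beta=(F-F*K_\beta)+(B-W)*K_\beta .$$

The first term obeys the required bound by (4) and Lemma B.1. In the second term, only points $y$ with $|z-y|>2R$ contribute. These have $|y|>R>|z|$, so $|B(z-y)|\le C\Psi(t)|y|^2$. The second term is therefore at most $C\Psi(t)/\beta^2\le C\Psi(t)/(t\beta^2)$. ∎

### B.3 Two Priors

**Lemma B.3.** *Let $0<t\le1$, $\beta\ge1$ and $\rho^2=1/(t\beta^2)$. There are probability measures $\pi_1,\pi_{-1}$ on $\mathbb R^2$ and real numbers $w_0,\Delta$ such that:*

1. *$\mathbb E_{\pi_{\pm1}}F(Z)=w_0\pm\Delta$, with $\Delta\ge c_\phi\Psi(t)\rho^2$ and $|w_0|\le C\rho^2$;*
2. *under both measures, $\mathbb E|Z|^2\le C\rho^2$ and $\operatorname{Var}F(Z)\le CL^2\rho^2$;*
3. *the mixtures $\int\mathbb P_z\,d\pi_{\pm1}(z)$ are at total variation distance at most $Ce^{-\beta^2/20}$.*

*Proof.* **Step 1: parts 1 and 2.** By (4) and Lemma B.1, there is a point $z_0$ with $|z_0|\le\rho$ and

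$$|(F-F*K_\beta)(z_0)|\ge c_\phi\Psi(t)\rho^2.$$

Let $\nu=\pm\big(\delta_{z_0}-K_\beta(z_0-y)\,dy\big)$, with the sign chosen so that $\int F\,d\nu\ge0$. Its positive and negative parts both have mass $a=(1+\|K_1\|_1)/2$, which is an absolute constant and is at least $1$. Normalize these parts to obtain $\pi_1$ and $\pi_{-1}$. Then $2a\Delta=\int F\,d\nu$, which gives the bound on $\Delta$.

Under either prior, $\mathbb E|Z-z_0|^j\le C\beta^{-j}$ for $j\le4$. Also $\beta^{-1}\le\min\{1,\rho\}$. Hence $\mathbb E|Z|^2\le C\rho^2$, which bounds $|w_0|$ as well. By (3),

$$\operatorname{Var}F(Z)\le4L^2\,\mathbb E\big[|Z-z_0|^2(2\rho+|Z-z_0|)^2\big]\le CL^2\rho^2 .$$

**Step 2: part 3.** Fix $\Omega\subseteq\mathbb N_0^2$ and put

$$f(z)=\mathbb P_z(\Omega)=e^{-z_1^2-z_2^2}\sum_{(j,l)\in\Omega}\frac{z_1^{2j}z_2^{2l}}{j!\,l!}.$$

This function is entire on $\mathbb C^2$ and satisfies $|f(x+iy)|\le e^{2|y|^2}$.

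Let $G,G'$ be independent $\mathcal N(0,I/8)$ vectors, and let $\varphi$ be their density. The function $\tilde f(x)=\mathbb Ef(x+iG)$ is bounded on $\mathbb R^2$ by $\mathbb Ee^{2|G|^2}=2$. The two coordinates of $G'+iG$ are independent and rotation invariant in $\mathbb C$. The mean value property therefore gives

$$f(x)=\mathbb Ef(x+G'+iG)=(\tilde f*\varphi)(x).$$

It follows that

$$\Big|\int f\,d\nu\Big|=|(f-f*K_\beta)(z_0)|\le2\|\varphi-\varphi*K_\beta\|_1 .$$

The Fourier transform of $\varphi-\varphi*K_\beta$ is $(1-\chi(\xi/\beta))e^{-|\xi|^2/16}$. Its derivatives of order at most $3$ are bounded by $C(1+|\xi|)^3e^{-|\xi|^2/16}\mathbf 1\{|\xi|\ge\beta\}$. By (F3), the $L^1$ norm above is at most $Ce^{-\beta^2/20}$. Taking the supremum over $\Omega$ proves part 3. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Write $\mathrm{PR}^P(h)=\mathbb E\,\mathrm{PR}_n^P(h)=-\frac12\mathbb E[h(X)P(\eta(X))]$. Fix $h'\in\mathcal H$ and put

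$$\Phi=\sup_{h\in\mathcal H}\big[(\mathrm{PR}^P-\mathrm{PR}_n^P)(h)-(\mathrm{PR}^P-\mathrm{PR}^P_n)(h')\big].$$

By Lemma 4.1 and the definition of $h_S$,

$$\mathrm{PR}(h_S)-\mathrm{PR}(h')\le\|\phi-P\|_\infty+\Phi.$$

The term of $\Phi$ that involves $h'$ has mean zero. Symmetrization and contraction thus give $\mathbb E\Phi\le b\,\mathbb E\mathfrak R_n(\mathcal H)$.

Replacing one example changes each of $\Phi$ and $b\,\mathfrak R_n(\mathcal H)$ by at most $2b/n$. McDiarmid's inequality, applied to their difference, shows that with probability at least $1-\delta$,

$$\Phi\le b\,\mathfrak R_n(\mathcal H)+4b\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

Finally, let $\mathrm{PR}(h')$ decrease to the infimum. The events on which the resulting bound on $\mathrm{PR}(h_S)$ fails are increasing, so their union also has probability at most $\delta$. The bound in expectation passes to the limit directly. ∎

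### C.2 Proof of Proposition 4.1

We may assume that $E_k>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure of norm one on $[0,1]$ that annihilates polynomials of degree at most $k$ and integrates $\phi$ to $E_k$. Twice its positive and negative parts are probability measures $\pi_1,\pi_{-1}$. They have the same first $k$ moments, and

$$\int\phi\,d\pi_1-\int\phi\,d\pi_{-1}=2E_k.$$

Let $\mu$ be uniform on $2M$ points, half of which have $h_0=1$. Draw a uniform sign $\omega$, and then draw $\eta(x)\sim\pi_{\omega h_0(x)}$ independently over these points. By Lemma 4.1, the difference $\mathrm{PR}(-\omega h_0)-\mathrm{PR}(\omega h_0)$ has mean $E_k$ and variance at most $1/(2M)$.

With probability at least $1-n^2/M$, the sampled instances are distinct. Conditionally on this event, the sample is independent of $\omega$, because the moments match. So the learner outputs $-\omega h_0$ with probability at least $1/2-n^2/M$.

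For large $M$, Chebyshev's inequality now gives the claim on average over $(\omega,\eta)$. It therefore holds for some realization. ∎

### C.3 Proof of Theorem 4.2

**Step 1: sufficiency.** For affine $\phi$, use Theorem 4.1 and (F1).

Now suppose that $D<\infty$, so that $d<\infty$. Approximate $\phi$ uniformly within $\epsilon$ by a Lipschitz function $\tilde\phi:[0,1]\to[-1,1]$. This is the margin of the drift $g_{\pm1}=(1+\tilde\phi)/2$. By Lemma 4.1, the excess risks under the two drifts differ by at most $\epsilon$. Theorem 5.1, proved independently in Appendix D, and (2) give $\limsup_n\mathcal M_n(\mathcal H)\le\epsilon$. Since $\epsilon$ is arbitrary, $\mathcal H$ is learnable.

**Step 2: finite VC dimension is necessary.** Suppose that $d=\infty$. Choose $\gamma>0$ and $p_{\pm1}$ with $\phi(p_{\pm1})=\pm\gamma$. Let $\mu$ be uniform on $2n$ shattered points, and set $\eta(x)=p_{\omega_x}$ for independent uniform signs $\omega_x$.

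The excess risk of $h$ is $\gamma\,\mu\{x:h(x)\ne\omega_x\}$. At least half of the points are unobserved, and on each of these the learner is wrong with probability $1/2$. Hence $\mathcal M_n(\mathcal H)\ge\gamma/4$ for every $n$.

**Step 3: finite diameter is necessary.** Suppose that $\phi$ is not affine, $d<\infty$ and $D=\infty$.

The convex hull of the graph of $\phi$ has nonempty interior, and this interior is dense in the hull. The interior therefore contains points above and below the horizontal axis. By convexity it contains a point $(p,0)$. Hence there are $\gamma>0$ and probability measures $\pi_{\pm1}$ on $[0,1]$, both with mean $p$, such that $\int\phi\,d\pi_{\pm1}=\pm\gamma$.

Let $h_1,h_{-1}\in\mathcal H$ disagree on a set $V$ of $M$ points, and let $\mu$ be uniform on $V$. Draw a uniform sign $\omega$, and then draw $\eta(x)\sim\pi_{h_\omega(x)}$ independently. Write $\phi(\eta(x))=\gamma h_\omega(x)+\zeta_x$. Given $\omega$, the $\zeta_x$ are independent and centered, with variance at most $1$. By Lemma 4.1,

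$$\mathrm{PR}(h_S)-\mathrm{PR}(h_\omega)=\frac\gamma{2M}\sum_{x\in V}\big(1-h_\omega(x)h_S(x)\big)+\frac1{2M}\sum_{x\in V}\zeta_x\big(h_\omega(x)-h_S(x)\big).$$

Conditionally on the sampled instances being distinct, the sample is independent of $\omega$. Thus $\mathbb E[h_\omega(x)h_S(x)]\le n^2/M$ for each $x\in V$. Using (F1) for the second sum, we obtain

$$\mathcal M_n(\mathcal H)\ge\frac\gamma2\Big(1-\frac{n^2}M\Big)-C\sqrt{\frac dM}.$$

Letting $M\to\infty$ gives $\mathcal M_n(\mathcal H)\ge\gamma/2$ for every $n$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Apply Theorem 4.1 with $k=1$ and the best affine approximation of $\phi$, for which $b\le2$. Together with (F1), this gives

$$\mathcal M_n(\mathcal H)\le E_1+C\sqrt{d/n}.\tag{8}$$

This settles the case $D=\infty$. For finite $D$, put

$$q=\frac Dd,\qquad\beta^2=4+\frac{\ln q}8,\qquad\lambda=\frac n2,\qquad t=\frac D{\lambda\beta^2}.$$

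Then $e^{2\beta^2}=e^8q^{1/4}$ and $t\le16D/(n\ln(eq))$. By (1), it suffices to prove the bound $C(L\sqrt{d/n}+\Psi(t))$. For $t>1$ this follows from (8). Assume that $t\le1$, and take $T_0,T_1$ from Lemma B.2.

**Step 1: the learner.** Fix $h_0\in\mathcal H$ and put $u_h=(h-h_0)/2$. Each $u_h$ takes values in $\{0,\pm1\}$ and is nonzero on at most $D$ points.

The learner draws $n'\sim\mathrm{Poisson}(\lambda)$ and uses the first $n'$ examples. If $n'>n$, it returns $h_0$. This has probability at most $2/n$, by Chebyshev's inequality. At an additive cost of $2/n$, we may therefore analyze the learner as if all $n'$ examples were available.

Let $N_x$ be the pair of numbers of occurrences of $(x,1)$ and $(x,-1)$. Then $N_x\sim\mathbb P_{z_x}$, where

$$z_x=\sqrt{\lambda\mu(\{x\})}\,\big(\sqrt{\eta(x)},\sqrt{1-\eta(x)}\big).$$

By Lemma 4.1,

$$\Gamma(h):=\lambda\big(\mathrm{PR}(h_0)-\mathrm{PR}(h)\big)=\sum_xu_h(x)F(z_x).$$

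The learner returns a maximizer of

$$\hat\Gamma(h)=\sum_xu_h(x)\,(T_0+T_1)(N_x).$$

A maximizer exists, because $\hat\Gamma$ takes finitely many values for a given sample. Its excess risk is at most $(2/\lambda)\sup_h|\hat\Gamma(h)-\Gamma(h)|$.

**Step 2: the bias.** Since $\sum_x|z_x|^2\le\lambda$, part 1 of Lemma B.2 gives, for every $h$,

$$|\mathbb E\hat\Gamma(h)-\Gamma(h)|\le C\Psi(t)\Big(\lambda+\frac D{t\beta^2}\Big)=2C\lambda\Psi(t).$$

**Step 3: symmetrization.** Let $N_x'$ be the counts of an independent copy of the sample, and let $V$ be the finite set of points that occur in either sample.

The two samples can be generated by drawing a pooled sample of $\mathrm{Poisson}(n)$ size and assigning each example by a fair coin. Given the pooled sample, flipping all the coins at any set of feature values preserves their law. With $v^{(j)}_x=T_j(N_x)-T_j(N_x')$, Jensen's inequality therefore gives

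$$\mathbb E\sup_h|\hat\Gamma(h)-\mathbb E\hat\Gamma(h)|\le S_0+S_1,\qquad S_j=\mathbb E\sup_h\Big|\sum_{x\in V}\sigma_xv_x^{(j)}u_h(x)\Big|.$$

This argument does not require $\mu$ to be discrete.

**Step 4: the term $S_0$.** Given the pooled sample, each coordinate of $N_x-N_x'$ is a sum of independent signs. Hence $\mathbb E\sum_{x\in V}\|N_x-N_x'\|_2^2=n$. Part 2 of Lemma B.2 and (F1) give $S_0\le CL\sqrt{dn}$.

**Step 5: the term $S_1$.** The size of $V$ is at most the size of the pooled sample. Part 3 of Lemma B.2 thus gives

$$|v_x^{(1)}|\le Cq^{1/4}\frac{\Psi(t)}t,\qquad\mathbb E\sum_{x\in V}\big(v_x^{(1)}\big)^2\le CL^2q^{1/2}n.$$

Let $V'=\{x\in V:|v_x^{(1)}|>L\sqrt{dn}/D\}$. Each $u_h$ is nonzero on at most $D$ points, so the points outside $V'$ contribute at most $L\sqrt{dn}$ to $S_1$.

The bound on the sum of squares gives $\mathbb E|V'|\le Cq^{5/2}d$. Apply (F2) conditionally on the counts, and then apply Jensen's inequality to $|V'|$. The points of $V'$ contribute at most

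$$Cq^{1/4}\frac{\Psi(t)}t\sqrt{Dd\ln(eq)}=C\lambda\Psi(t)\,\beta^2q^{-1/4}\sqrt{\ln(eq)}\le C\lambda\Psi(t).$$

Steps 2 to 5 together give

$$\mathbb E\sup_h|\hat\Gamma(h)-\Gamma(h)|\le C\big(L\sqrt{dn}+\lambda\Psi(t)\big).$$

With Step 1, this proves the theorem. ∎

### D.2 Proof of Theorem 5.2

The priors of Lemma B.3 hide the sign of $\pm\Delta$, but their common offset $w_0$ may be much larger than $\Delta$. We must balance this offset so that distant hypotheses are tied and no other hypothesis in the class does better. The following definition describes what is needed.

**Definition D.1.** The class $\mathcal H$ has an *$(s,m)$-tie* if, for each sign $\varsigma\in\{-1,1\}$, there exist:

- a set $V$ with $2sm\le|V|\le10sm$, and disjoint subsets $A_1,\dots,A_s\subset V$ of size $m$, with union $A$;
- weights $w\in[-4,4]^V$ with $w=\varsigma$ on $A$, and signs $v\in\{-1,1\}^A$;
- for each $\omega\in\{-1,1\}^s$, a hypothesis $h_\omega\in\mathcal H$ that equals $\omega_iv$ on each $A_i$ and maximizes $\langle w,h\rangle=\sum_{x\in V}w_xh(x)$ over $\mathcal H$.

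**Lemma D.1.** *There is an absolute constant $C_0\ge3$ such that, for every integer $M$ with $C_0d\le M\le D$, the class has a $(1,\lceil M/10\rceil)$-tie.*

*Proof.* Choose a set $V$ of $M$ points on which some two hypotheses disagree everywhere. Let $\mathcal K\subset\mathbb R^V$ be the convex hull of the restrictions of $\mathcal H$ to $V$. Then $0\in\mathcal K$.

**Step 1: a balanced split.** There are at most $(e+eM/d)^{2d}$ products $hh'$ on $V$. If $C_0$ is large enough, (F2) gives signs $\sigma_x$ such that

$$\Big|\sum_{x\in V}\sigma_xh(x)h'(x)\Big|\le\frac M{16}\qquad\text{for all }h,h'\in\mathcal H.$$

Let $V_\pm=\{x:\sigma_x=\pm1\}$. Taking $h=h'$ shows that $15M/32\le|V_\pm|\le17M/32$. Moreover, $\mathbf 1\{h\ne h'\}=(1-hh')/2$. So, for any two hypotheses, the numbers of disagreements on $V_+$ and on $V_-$ differ by at most $M/16$.

**Step 2: the weights.** Let $\mathcal W$ be the set of $w\in[-4,4]^V$ that equal $\varsigma$ on $V_+$. By the minimax theorem, there are $w\in\mathcal W$ and $y\in\mathcal K$ such that $y$ maximizes $\langle w,\cdot\rangle$ on $\mathcal K$ and $w$ minimizes $\langle\cdot,y\rangle$ on $\mathcal W$. Since $0\in\mathcal K$,

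$$0\le\langle w,y\rangle=\varsigma\sum_{x\in V_+}y_x-4\sum_{x\in V_-}|y_x|.$$

Hence $\sum_{x\in V_-}|y_x|\le|V_+|/4\le17M/128$.

**Step 3: two distant maximizers.** Write $y$ as the mean of a distribution on the restrictions of $\mathcal H$. Every hypothesis in its support maximizes $\langle w,\cdot\rangle$.

Two independent draws from this distribution disagree at $x$ with probability $(1-y_x^2)/2\ge(1-|y_x|)/2$. Their expected number of disagreements on $V_-$ is thus at least

$$\frac12\Big(\frac{15}{32}-\frac{17}{128}\Big)M=\frac{43M}{256}.$$

By Step 1, some two maximizers $h_1,h_{-1}$ disagree on at least $27M/256\ge M/10$ points of $V_+$. Let $A_1$ consist of $m=\lceil M/10\rceil$ of these points, and let $v=h_1$ on $A_1$. Since $2m\le M\le10m$, this is a tie. ∎

**Lemma D.2.** *Under Assumption 5.1, if $d<\infty$ and $\mathcal H$ has an $(s,m)$-tie, then*

$$\mathcal M_n(\mathcal H)\ge c_\phi\Psi\Big(\frac{sm}{n\ln(em)}\Big)-C_\phi\sqrt{\frac dn}.$$

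*Proof.* **Step 1: a random distribution.** Let $\beta^2=C_1\ln(em)$, where the absolute constant $C_1\ge1$ is so large that the distance in part 3 of Lemma B.3 is at most $1/(2m)$. Put

$$t=\min\Big\{1,\frac{sm}{n\beta^2}\Big\},\qquad\rho^2=\frac1{t\beta^2},\qquad\bar n=sm\rho^2\ge n.$$

Take $\pi_{\pm1},w_0,\Delta$ from that lemma. Take a tie for a sign $\varsigma$ with $w_0=\varsigma|w_0|$.

Draw $\omega$ uniformly from $\{-1,1\}^s$. For $x\in A$, draw $Z_x\sim\pi_{h_\omega(x)}$ independently. For $x\in V\setminus A$, choose a deterministic $Z_x$ with

$$|Z_x|^2=\kappa\rho^2,\qquad F(Z_x)=|w_0|\,w_x .$$

This is possible with a constant $\kappa\ge2$ depending only on $\phi$, because $|w_0w_x|\le C\rho^2$ and the range of $\phi$ contains a neighborhood of zero.

Let $\Sigma=\sum_{x\in V}|Z_x|^2$. Since $sm\le|V\setminus A|\le9sm$, we always have $\Sigma\ge2n$, and $\mathbb E\Sigma\le C_\phi\bar n$. Let $\mathcal D_Z$ give mass $Z_{x,1}^2/\Sigma$ to $(x,1)$ and mass $Z_{x,2}^2/\Sigma$ to $(x,-1)$.

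**Step 2: simulating a learner.** Consider a learner whose expected excess risk is at most $\epsilon$ on every distribution. Given $(\omega,Z)$, draw independent counts $N_x\sim\mathbb P_{Z_x}$. Listed in random order, these form an i.i.d. sample from $\mathcal D_Z$ of $\mathrm{Poisson}(\Sigma)$ size.

Run the learner on the first $n$ examples. If there are fewer than $n$, which has probability at most $2/n$, return a fixed hypothesis. The output $\hat h$ depends only on the counts and on independent randomness. By Lemma 4.1,

$$\mathbb E\sum_{x\in V}F(Z_x)\big(h_\omega(x)-\hat h(x)\big)=\mathbb E\big[2\Sigma\,(\mathrm{PR}(\hat h)-\mathrm{PR}(h_\omega))\big]\le C_\phi\bar n\Big(\epsilon+\frac2n\Big).\tag{9}$$

**Step 3: a lower bound on the same sum.** For $x\in A$, write $F(Z_x)=w_0+\Delta h_\omega(x)+\zeta_x$. Given $\omega$, the $\zeta_x$ are independent and centered. The sum in (9) equals

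$$|w_0|\,\langle w,h_\omega-\hat h\rangle+\Delta\sum_{x\in A}\big(1-h_\omega(x)\hat h(x)\big)+\sum_{x\in A}\zeta_x\big(h_\omega(x)-\hat h(x)\big).$$

The first term is nonnegative, because $h_\omega$ is a maximizer.

For the second term, note that the counts are independent given $\omega$. Flipping $\omega_i$ changes the laws of only the $m$ counts in $A_i$, so it changes the joint law by at most $1/2$ in total variation. For $x\in A_i$ it follows that

$$\mathbb E[h_\omega(x)\hat h(x)]=\mathbb E[\omega_iv_x\hat h(x)]\le\tfrac12.$$

The second term therefore has mean at least $\Delta sm/2\ge c_\phi\Psi(t)\bar n$.

By (F1) and part 2 of Lemma B.3, the third term has mean at least $-CL\sqrt{d\bar n}$.

Comparing with (9) and using $\bar n\ge n$ gives $\epsilon\ge c_\phi\Psi(t)-C_\phi\sqrt{d/n}$. The claim follows from (1). ∎

*Proof of Theorem 5.2.* **Step 1: the VC term.** We use Assouad's argument. Let $\mu$ be uniform on shattered points $x_1,\dots,x_d$, and let $\omega$ be uniform on $\{-1,1\}^d$. Set

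$$\eta(x_i)=p_0+\omega_iu\operatorname{sign}\phi'(p_0),\qquad u=c_\phi\sqrt{d/n}.$$

Since $n\ge d$, a small enough constant ensures that $\omega_i\phi(\eta(x_i))\ge|\phi'(p_0)|u/2$. The excess risk of $h$ is then at least $|\phi'(p_0)|u/2$ times the fraction of indices with $h(x_i)\ne\omega_i$.

Flipping one $\omega_i$ changes the law of the sample by at most $C_\phi nu^2/d$ in Kullback–Leibler divergence. This is at most $1/2$ if the constant in $u$ is small enough. By Pinsker's inequality, each index is then wrong with probability at least $1/4$. Hence

$$\mathcal M_n(\mathcal H)\ge c_\phi\sqrt{d/n}.\tag{10}$$

Adding a large multiple of (10) to Lemma D.2 shows that every class with an $(s,m)$-tie satisfies

$$\mathcal M_n(\mathcal H)\ge c_\phi\left[\sqrt{\frac dn}+\Psi\Big(\frac{sm}{n\ln(em)}\Big)\right].\tag{11}$$

**Step 2: the diameter term.** If $D<C_0d$, then $\Psi(D/n)\le C_\phi\sqrt{d/n}$ by (2), so (10) suffices.

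If $C_0d\le D<\infty$, apply Lemma D.1 with $M=D$. Its value of $m$ satisfies $m/\ln(em)\ge D/(10\ln(eD))$, so (11) and (1) give the theorem.

If $D=\infty$, apply Lemma D.1 with $M$ so large that the argument of $\Psi$ in (11) exceeds $1$. ∎

### D.3 Proof of Proposition 5.1

Partition $D$ points into $d$ nonempty blocks. Consider all classifiers that are constant on each block and equal to $1$ elsewhere. This class has VC dimension $d$ and diameter $D$. We use two different partitions.

**Step 1: nearly equal blocks.** Let every block have at least $\lfloor D/d\rfloor$ points. If $D<2d$, the bound of Theorem 5.1 is attained, by (2) and (10).

Otherwise put $m=\lfloor D/(2d)\rfloor$, so that $D/(4d)\le m\le D/d$. In each block, give weight $\varsigma$ to $m$ points and weight $-\varsigma$ to $m$ other points. Let $V$ consist of these $2dm$ points. Every hypothesis has $\langle w,h\rangle=0$, so the class has a $(d,m)$-tie. By (11) and (1), it attains the bound of Theorem 5.1.

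**Step 2: one large block.** Take $d-1$ singletons and one block of size $D'=D-d+1$. The excess risk is additive over the blocks, so the singletons and the large block can be learned separately from the same sample.

If $d>1$, the class on the singletons has VC dimension and diameter $d-1$. By Theorem 5.1 and (2), it costs at most $C_\phi\sqrt{d/n}$.

The class on the large block has VC dimension $1$ and diameter $D'$. By Theorem 5.1, it costs at most

$$C_\phi\Big[\frac1{\sqrt n}+\Psi\Big(\frac{D'}{n\ln(eD')}\Big)\Big].$$

The function $x/\ln(ex)$ is nondecreasing for $x\ge1$. Hence the total cost is at most a constant multiple of the lower bound of Theorem 5.2. ∎
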